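# A Short Proof that Transferability for Conjunctive Queries is $\Pi_3^P$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Redistributing data is expensive in parallel query processing, so it is useful to know when a distribution that suits one query also suits the next. Ameloot, Geck, Ketsman, Neven, and Schwentick formalized this as *transfer of parallel-correctness* and proved that deciding it for conjunctive queries is $\Pi_3^P$-complete. We give a short, self-contained proof of their theorem. Their lower bound simulates a Boolean circuit and distinguishes three kinds of valuations. Ours replaces the circuit by a single switch variable and treats all valuations by one argument. With the schema as part of the input, hardness holds even if both queries are Boolean, all arities are at most four, and the query to which correctness is transferred has no self-joins.

## 1 Introduction

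Communication is a major cost of query evaluation on a cluster, which has led to the study of algorithms that communicate only once [3, 9]. Such an algorithm sends each fact to the servers chosen by a *distribution policy*, runs the query on every server, and collects the answers. Following Ameloot et al. [1, 2], a query is *parallel-correct* under a policy if this always produces the right result. Parallel-correctness *transfers* from $Q$ to $Q'$ if every policy that works for $Q$ also works for $Q'$. In that case $Q'$ can be evaluated after $Q$ without moving any data.

In this paper, we reprove the theorem that transfer is $\Pi_3^P$-complete for conjunctive queries [1, Theorem 4.3]. The only external result we use is the $\Pi_3^P$-hardness of quantified Boolean formulas with prefix $\forall\exists\forall$.

The difficult part is the lower bound. The reduction in [1, Appendix C.2] evaluates the matrix $\psi$ of a quantified formula by a circuit of negation, conjunction, and disjunction gates. Since the queries have neither constants nor inequalities, a valuation may identify the two truth values or feed other values into the circuit. The correctness proof therefore first relates minimal valuations to correct gate values, and then treats three kinds of valuations separately. For the last kind, it follows non-Boolean values through the gates.

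We observe that the query need not compute $\psi$. It is enough that it can recognize a *falsifying* assignment. We represent each disjunct of $\psi$ by one atom, and put the same variable $s$ in the first position of all these atoms. Setting $s$ to "true" is always possible and requires one distinguished fact. To do without this fact, a smaller valuation has to map every disjunct into a table of falsifying triples. We can read off a falsifying assignment from such a mapping whatever data values occur in it. This removes the gates, their variables, the analysis of minimal valuations of the circuit, and the case distinction.

Much of the setting is taken from [1]. The two characterizations by minimal valuations and the upper bound are theirs, and we include proofs to be self-contained. From their reduction we keep the variables for the truth values, the atoms that fix variables, the use of complementary pairs for the existential block, the distinguished result fact, and the step of passing to a minimal valuation below a given one. The switch has precedents as well. Clause atoms with additional tag positions, matched against tagged truth tables, appear in the coNP-hardness proof for strong minimality [1, Appendix C.3] and in the work of Kostylev and Suciu on critical tuples [8]. Our contribution is to use such a tag in place of the circuit, and the short correctness proof that results. Our comparisons refer to the full proof in the arXiv version of [1]. We have not been able to consult the texts of the journal version [2] and of Geck's dissertation [5].

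Parallel-correctness has also been studied for queries with union and negation [6] and under bag semantics [7]. Bienvenu, Figueira, and Lafourcade [4] study a related problem one level lower in the polynomial hierarchy: whether a fact of a given database belongs to a minimal set of facts that satisfies a query.

**Outline.** Section 2 fixes the notation. Section 3 characterizes parallel-correctness. Section 4 characterizes transfer and proves the theorem. Section 5 concludes.

## 2 Definitions

**Queries and instances.** Let $\mathbf{dom}$ be an infinite set of data values that includes the natural numbers. A *schema* is a finite set of relation names with arities. A *fact* is an expression $R(\mathbf d)$, where $\mathbf d$ is a tuple over $\mathbf{dom}$ whose length is the arity of $R$. An *instance* is a finite set of facts. *Atoms* are defined like facts, with variables in place of values.

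**Conjunctive queries.** A *conjunctive query* (CQ) $Q$ consists of a nonempty finite set $\mathit{body}_Q$ of atoms over an input schema and an atom $\mathit{head}_Q$ over a disjoint output schema. Every variable of the head must occur in the body. The query is *Boolean* if its head has arity zero. It is *without self-joins* if no relation name occurs twice in its body.

A *valuation* $V$ for $Q$ maps the variables of $Q$ to $\mathbf{dom}$. It *requires* the facts $V(\mathit{body}_Q)$ and *derives* the fact $V(\mathit{head}_Q)$. The result $Q(I)$ consists of the facts derived by valuations $V$ with $V(\mathit{body}_Q)\subseteq I$.

We write $W\le_Q V$ if $W$ and $V$ derive the same fact and $W(\mathit{body}_Q)\subseteq V(\mathit{body}_Q)$. If the inclusion is strict, we write $W<_Q V$. A valuation $V$ is *minimal* if there is no $W<_Q V$. For every $V$ there is a minimal $W\le_Q V$: among all $W\le_Q V$, take one that requires the fewest facts.

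**Networks and policies.** A *network* $\mathcal N$ is a nonempty finite set of *nodes*. A *distribution policy* $\mathbf P$ assigns a possibly empty set $\mathbf P(f)\subseteq\mathcal N$ to each fact $f$ over the input schema. The *chunk* of an instance $I$ at node $\kappa$ is $I_\kappa=\{f\in I\mid \kappa\in\mathbf P(f)\}$. A set of facts *meets* under $\mathbf P$ if some node belongs to $\mathbf P(f)$ for all its facts $f$.

**Quantified formulas.** The problem $\Pi_3$-QBF asks whether a given formula $\forall\mathbf x\,\exists\mathbf y\,\forall\mathbf z\;\psi(\mathbf x,\mathbf y,\mathbf z)$ is true, where $\psi$ is a disjunction of conjunctions of three literals. It is $\Pi_3^P$-complete under polynomial-time many-one reductions [10, 11].

## 3 Parallel-Correctness

**Definition 3.1.** A CQ $Q$ is *parallel-correct* under $\mathbf P$ if $Q(I)=\bigcup_{\kappa\in\mathcal N}Q(I_\kappa)$ for every instance $I$.

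Whether this holds depends only on the minimal valuations.

**Lemma 3.2** ([1]). *A CQ $Q$ is parallel-correct under $\mathbf P$ if and only if*

> (C1) *$V(\mathit{body}_Q)$ meets under $\mathbf P$ for every minimal valuation $V$ for $Q$.*

*Proof.* (if) Clearly $Q(I_\kappa)\subseteq Q(I)$ for each node $\kappa$. Conversely, each fact in $Q(I)$ is derived by a minimal valuation whose required facts lie in $I$. By (C1), they all lie in one chunk.

(only-if) Let $V$ be minimal and let $I=V(\mathit{body}_Q)$. Some node $\kappa$ derives $V(\mathit{head}_Q)$, by a valuation $W$ with $W(\mathit{body}_Q)\subseteq I_\kappa\subseteq I$. Minimality of $V$ forces $W(\mathit{body}_Q)=I$. Hence $I_\kappa=I$, and $I$ meets. ∎

## 4 Transferability

**Definition 4.1.** Let $Q$ and $Q'$ be CQs with the same input and output schemas. Parallel-correctness *transfers from $Q$ to $Q'$* if every policy that makes $Q$ parallel-correct also makes $Q'$ parallel-correct.

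We first eliminate the quantification over policies. A valuation $V$ for $Q$ *covers* a valuation $V'$ for $Q'$ if $V'(\mathit{body}_{Q'})\subseteq V(\mathit{body}_Q)$.

**Lemma 4.2** ([1]). *Parallel-correctness transfers from $Q$ to $Q'$ if and only if*

> (C2) *every minimal valuation for $Q'$ is covered by a minimal valuation for $Q$.*

*Proof.* (if) A subset of a set that meets also meets. So (C2) and (C1) for $Q$ imply (C1) for $Q'$.

(only-if) Let $V'$ be minimal for $Q'$ and let $I=V'(\mathit{body}_{Q'})$. Take one node for each $f\in I$, and send to it all facts except $f$. Under this policy, a set of facts fails to meet exactly if it contains $I$. By Lemma 3.2, $Q'$ is not parallel-correct, and by transfer neither is $Q$. By Lemma 3.2 again, some minimal valuation for $Q$ requires a set of facts that contains $I$. ∎

The decision problem is as follows.

> **PC-TRANS**
> **Input:** CQs $Q$ and $Q'$ with the same input and output schemas.
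> **Question:** Is (C2) true, or equivalently, does parallel-correctness transfer from $Q$ to $Q'$?

**Theorem 4.3.** *PC-TRANS is $\Pi_3^P$-complete. With the schema as part of the input, it remains $\Pi_3^P$-hard if $Q$ and $Q'$ are Boolean, all relations have arity at most four, and $Q'$ is without self-joins.*

### 4.1 Upper bound

Let $K=\{1,\dots,N\}$, where $N$ is the number of variables of $Q$ plus that of $Q'$. Permutations of $\mathbf{dom}$ preserve minimality and covering. Any valuation $V'$ for $Q'$ can be permuted so that its values lie in $K$. Any valuation for $Q$ can then be permuted into $K$ while fixing the values of $V'$. Moreover, a valuation that witnesses the non-minimality of another uses only values of the latter. Hence (C2) is equivalent to

$$\forall V'\;\exists W',V\;\forall W:\qquad W'<_{Q'}V'\ \ \text{ or }\ \ \bigl(V\text{ covers }V'\text{ and not }W<_QV\bigr),$$

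where $V',W'$ are valuations for $Q'$ and $V,W$ are valuations for $Q$, all with values in $K$. These valuations have polynomial size, and the condition after the colon can be tested in polynomial time. Thus PC-TRANS is in $\Pi_3^P$.

### 4.2 Lower bound

We reduce from $\Pi_3$-QBF. Let

$$\varphi=\forall\mathbf x\,\exists\mathbf y\,\forall\mathbf z\;\psi,\qquad \psi=D_1\lor\dots\lor D_k,$$

with $\mathbf x=(x_1,\dots,x_m)$ and $\mathbf y=(y_1,\dots,y_n)$. We may assume that every variable of $\mathbf z$ occurs in $\psi$. Let $\mathbf u_j$ list the variables of the three literals of $D_j$. Let $\mathbf t_j\in\{0,1\}^3$ list their signs, with $1$ for a positive literal. A truth assignment $\beta$ then falsifies $\psi$ if and only if

$$\beta(\mathbf u_j)\ne\mathbf t_j\quad\text{for all } j\le k. \tag{1}$$

**Reduction function.** The queries use the variables of $\varphi$, variables $w_0,w_1$ for the truth values, a partner $\bar y_i$ for each $y_i$, and the switch $s$. Put

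$$X=\{w_0,w_1,x_1,\dots,x_m\},\qquad Y=\{y_1,\bar y_1,\dots,y_n,\bar y_n\}.$$

Both queries have the head $H()$. Their bodies are

$$
\begin{aligned}
\mathit{body}_{Q'}&=\{A_v(v)\mid v\in X\}\cup\{B_i(w_0,w_1)\mid i\le n\}\cup\{R(w_1)\},\\
\mathit{body}_{Q}&=\mathit{Base}\cup\mathit{Test},
\end{aligned}
$$

where

$$
\begin{aligned}
\mathit{Base}&=\{A_v(v)\mid v\in X\cup Y\}\cup\{B_i(y_i,\bar y_i),\,B_i(\bar y_i,y_i)\mid i\le n\}\cup\{R(w_0)\}\cup\mathit{Table},\\
\mathit{Table}&=\{C_j(w_0,w_a,w_b,w_c)\mid j\le k,\ (a,b,c)\in\{0,1\}^3\setminus\{\mathbf t_j\}\},\\
\mathit{Test}&=\{R(s)\}\cup\{C_j(s,\mathbf u_j)\mid j\le k\}.
\end{aligned}
$$

The queries can be computed in polynomial time and satisfy the restrictions in Theorem 4.3.

Intuitively, a valuation for $Q'$ chooses $\mathbf x$, and a covering valuation for $Q$ chooses $\mathbf y$. The image of $R(w_1)$ can be dropped when some choice of $\mathbf z$ and $s$ maps $\mathit{Test}$ into the image of $\mathit{Base}$.

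**Example 4.4.** For the false formula $\forall x\exists y\forall z\,(x\land y\land\neg z)$, we have $\mathit{Test}=\{R(s),C_1(s,x,y,z)\}$ and $\mathbf t_1=(1,1,0)$. The valuation $(w_0,w_1,x)\mapsto(0,1,1)$ for $Q'$ is covered by its extension $(y,\bar y,z,s)\mapsto(1,0,0,1)$. This extension maps $\mathit{Test}$ to $\{R(1),C_1(1,1,1,0)\}$. Resetting $(z,s)$ to $(1,0)$ replaces these facts by $R(0)$ and $C_1(0,1,1,1)$, which $\mathit{Base}$ requires anyway. So the extension is not minimal. ∎

**Correctness.** Each relation name $A_v$ occurs only once in $Q$. This has two consequences:

- (a) If $V$ covers $V'$, then $V$ and $V'$ agree on $X$.
- (b) If $W\le_Q V$, then $W$ and $V$ agree on $X\cup Y$, and so $W(\mathit{Base})=V(\mathit{Base})$.

We show that (C2) holds if and only if $\varphi$ is true.

**(only-if)** Suppose that $\varphi$ is false. Choose an assignment $\beta_{\mathbf x}$ such that for every $\beta_{\mathbf y}$ there is a $\beta_{\mathbf z}$ that makes $\psi$ false. Let $V'$ extend $\beta_{\mathbf x}$ by $w_0\mapsto0$ and $w_1\mapsto1$. Since $Q'$ has no self-joins, all its valuations require the same number of facts. So $V'$ is minimal.

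Let $V$ be any valuation that covers $V'$. By (a), it agrees with $V'$ on $X$. As $V$ requires $B_i(0,1)$, we have $V(y_i)\in\{0,1\}$ for each $i$. Thus $V$ defines an assignment $\beta_{\mathbf y}$, for which we choose a falsifying $\beta_{\mathbf z}$.

Let $W$ agree with $V$ on $X\cup Y$, agree with $\beta_{\mathbf z}$ on $\mathbf z$, and map $s$ to $0$. Then $W(R(s))=R(0)\in V(\mathit{Base})$, and by (1) each fact $W(C_j(s,\mathbf u_j))$ lies in $V(\mathit{Table})$. Therefore $W(\mathit{body}_Q)=V(\mathit{Base})$. This set does not contain $R(1)$, whereas $V$ requires $R(1)$ because it covers $V'$. Hence $W<_QV$. So no minimal valuation covers $V'$, and (C2) fails.

**(if)** Suppose that $\varphi$ is true, and let $V'$ be any valuation for $Q'$. Write $d_0=V'(w_0)$ and $d_1=V'(w_1)$; these values may coincide. Define $\mathit{bit}:\mathbf{dom}\to\{0,1\}$ by letting $\mathit{bit}(d)=1$ exactly if $d=d_1$. Put $\beta_{\mathbf x}(x_i)=\mathit{bit}(V'(x_i))$, and choose $\beta_{\mathbf y}$ such that $\psi$ is true under $\beta_{\mathbf x}$, $\beta_{\mathbf y}$, and every assignment to $\mathbf z$.

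Extend $V'$ to a valuation $V$ for $Q$ by

$$V(y_i)=d_{\beta_{\mathbf y}(y_i)},\qquad V(\bar y_i)=d_{1-\beta_{\mathbf y}(y_i)},$$

and by mapping $s$ and all of $\mathbf z$ to $d_1$. Let $W\le_QV$ be minimal. We claim that $W$ covers $V'$. By (b), $W$ requires all of $V(\mathit{Base})$, and this set contains the $A$-facts and $B$-facts required by $V'$. It remains to show that $W$ requires $R(d_1)$.

Assume that it does not. Since $W$ requires $R(d_0)$ and $R(W(s))$, we get

$$d_0\ne d_1\qquad\text{and}\qquad W(s)\ne d_1 .$$

For each $j$, the fact $W(C_j(s,\mathbf u_j))$ belongs to $V(\mathit{body}_Q)$. It differs from $V(C_j(s,\mathbf u_j))$ in the first position, so it belongs to $V(\mathit{Table})$. That is, $W(\mathbf u_j)=(d_a,d_b,d_c)$ for some $(a,b,c)\ne\mathbf t_j$.

Because $d_0\neq d_1$, we have $\mathit{bit}(d_0)=0$ and $\mathit{bit}(d_1)=1$. The truth assignment $\mathit{bit}\circ W$ therefore satisfies (1), and so falsifies $\psi$. But by (b) it agrees with $\beta_{\mathbf x}$ on $\mathbf x$ and with $\beta_{\mathbf y}$ on $\mathbf y$. This contradicts the choice of $\beta_{\mathbf y}$.

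Hence $W$ covers $V'$, and (C2) holds. By Lemma 4.2, this completes the proof of Theorem 4.3. ∎

## 5 Conclusions

We have shown that the $\Pi_3^P$-hardness of transferability follows from one truth table per disjunct and one shared switch. Only valuations that drop the distinguished fact need to be analyzed. Dropping it forces the two truth values to be distinct and all disjuncts to be mapped into their tables, which is why degenerate valuations need no separate treatment.

The construction also shows that self-joins play different roles in the two queries. If $Q$ has no self-joins, PC-TRANS is in NP [1, Theorem 4.7]. If only $Q'$ is required to have none, the problem is still $\Pi_3^P$-complete. Like the original reduction, ours uses a number of relation names that grows with the formula, and we make no claim here about fixed schemas.
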